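\documentclass[11pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm,natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{axiom}[theorem]{Axiom}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\PP}{\mathcal P}
\newcommand{\Ex}{\mathsf E\,}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Conv}{\operatorname{Conv}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{\textbf{Core Convergence and the Extent of the Market}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study finite economies of consumer-producers in which the number of commodities is arbitrary and may far exceed the number of agents. Goods are made from labour along convex learning curves, and abilities differ across agents by at most a fixed factor. For this class we give a necessary and sufficient condition for Edgeworth's conjecture. As the population grows, Core allocations become approximately competitive in Anderson's sense, uniformly over preferences, if and only if two indices of the technology vanish. One measures how far the division of labour is limited by the extent of the market. The other adds up the largest individual rent in each profession.

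Under the same condition approximate Cores are non-empty and a finite Vind-Schmeidler theorem holds. The Structured Core converges if and only if the number of commodities is negligible relative to the population. For production with marketable inputs and unrestricted abilities we prove an upper bound on the departure from competition in terms of a concentration ratio.
\end{abstract}

\begin{description}
\item[Keywords:] Social division of labour; Core convergence; Stigler's dilemma; Increasing returns to specialisation; Many commodities.
\item[JEL classification:] C71, D41, D51
\end{description}

\section{Competition and the extent of the market}

\citet{Smith1776} held that the division of labour is limited by the extent of the market, and that competition coordinates the resulting specialists. \citet{Stigler1951} pointed out a dilemma in these two claims. If the size of the market is what stops further specialisation, then trades should have few practitioners and should not be competitive. If trades are competitive, then the limit Smith described cannot matter much.

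The general equilibrium theory of the division of labour \citep{Yang2001,SYZ2004} represents agents as consumer-producers who choose their own professions. In this framework \citet{Gilles2018} shows that the Core coincides with the set of competitive equilibria, that blocking coalitions can have any size, and that under Increasing Returns to Specialisation (IRSpec) they can consist of full specialists. His theorems concern a continuum of agents and finitely many goods. The market is then infinitely large relative to the list of professions, and Stigler's dilemma cannot arise.

This paper considers $n$ agents and $\ell$ goods, with no relation imposed between the two numbers. We ask which technologies make Edgeworthian barter competitive, whatever the agents' preferences. We give a complete answer for goods that are made from labour along convex learning curves, by agents whose abilities differ by at most a fixed factor.

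The answer involves two indices. The \emph{Smith index} $\sigma$ is the share of the economy's labour time that can be lost because markets are too small to occupy a specialist full time. The \emph{Ricardo index} $\rho$ is the largest share of national income that can be obtained by adding up, over professions, the highest individual rent in each. Let $\Gamma$ be the largest departure of a Core allocation from competition, measured as a share of national income. Our main result, Theorem \ref{thm:main}, is that
\[
c\,(\sigma+\rho)^8-n^{-2}\ \le\ \Gamma\ \le\ C\,(\sigma+\rho)^{1/2},
\]
where $c,C>0$ depend only on the bound on ability ratios. In particular, they do not depend on the number of goods.

For this class of economies the theorem settles Stigler's dilemma. If enlarging the market would still raise attainable output per head by a non-vanishing factor, then the Core fails to converge for some preferences. Exhausting the gains from specialisation is not enough, however: individual rents are a second obstacle, and there is no third. Competition does not require more agents than goods. For identical agents with fixed learning costs, for example, it requires exactly that the time needed to learn every trade once be negligible relative to total labour time.

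We measure departures from competition as in \citet{Anderson1978}. Transposed directly to our economies, his inequality gives a bound of order $\ell^2/n$. The results on small blocking coalitions of \citet{MasColell1979} and \citet{BE2019} also depend on $\ell$. With infinitely many commodities, \citet{OZ1994} and \citet{AZ1997} give counterexamples, as well as positive results that rest on thick markets or on restrictions on preferences. \citet{TY2001} and \citet{GP2016} relate Core equivalence in atomless economies to the sizes of the agent and commodity spaces. Our condition concerns the technology of a finite economy, allows all continuous monotone preferences, and is necessary as well as sufficient. The idea that competition requires individuals to be replaceable is due to \citet{Ostroy1980}; see also \citet{GOZ1999} for assignment markets. The Ricardo index is in that tradition.

The main step towards sufficiency is that rents control the combinatorial dimension of the set of income profiles. The entropy theorem of \citet{MV2003} then yields a law of large numbers that holds at all price vectors at once, however many prices there are. We combine this with the rounding of work schedules in the manner of \citet{LST1990}. For necessity we construct, for every technology with a large index, concave utility functions and an exact Core allocation that no prices approximately support.

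\subsection*{Outline of the paper}

Section 2 describes technologies and the two indices. Section 3 states the characterisation, together with results on approximate Cores and on the size of blocking coalitions. Section 4 treats the Structured Core and production with marketable inputs. The proofs are in four appendices.

\section{Finite economies with a social division of labour}

There is a set $A$ of $n$ agents and a set $K$ of $\ell\ge2$ goods. For vectors, $x>x'$ means $x\ge x'$ and $x\ne x'$, while $x\gg x'$ means strict inequality in each coordinate. We write $|x|=\sum_k|x_k|$, and $e_k$ for a unit vector. A set $S$ has cardinality $\#S$ and indicator $1_S$.

\subsection{Abilities and learning curves}

Each agent has one unit of time. If agent $a$ devotes time $t$ to good $k$, she produces $Q_{ak}\varphi_k(t)$ units of it. We call $Q_{ak}$ her \emph{ability}, $\varphi_k$ the \emph{learning curve} of the good, and $\T=(Q,\varphi)$ a \emph{technology}. Her production set is
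\[
\PP_a=\bigl\{y\in\R^\ell \bigm| \text{for some } t\in\R^\ell_+ \text{ with } |t|\le1,\ \ y_k\le Q_{ak}\varphi_k(t_k)\text{ for all }k\bigr\}.
\]
A number $\kappa\ge1$ is fixed throughout.

\begin{axiom}\label{ax}
For all $a\in A$ and $k\in K$:
\begin{enumerate}
\item[(i)] the utility function $u_a\colon\R^\ell_+\to\R$ is continuous, and $x\gg x'$ implies $u_a(x)>u_a(x')$;
\item[(ii)] $\varphi_k\colon[0,1]\to[0,1]$ is convex, with $\varphi_k(0)=0$ and $\varphi_k(1)=1$;
\item[(iii)] $1\le Q_{ak}\le\kappa$.
\end{enumerate}
\end{axiom}

The axiom is in force everywhere except in Theorem \ref{thm:general}. The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change from line to line.

By (ii), $\varphi_k$ is non-decreasing and upper semicontinuous, and $\varphi_k(t)/t$ is non-decreasing and at most one. Hence $\PP_a$ is a home production set satisfying IRSpec in the sense of \citet{Gilles2018}. The axiom admits the linear curve $\varphi_k(t)=t$, and also the \emph{exclusive} curve, with $\varphi_k(t)=0$ for all $t<1$. Up to a choice of units, (iii) says that nobody is more than $\kappa$ times as productive as anybody else in any profession.

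At prices $p\ge0$, the income of agent $a$ and national income are
\[
I_a(p)=\max p\cdot\PP_a=\max_k p_kQ_{ak},\qquad Y(p)=\sum_a I_a(p).
\]
Note that $\max_kp_k\le I_a(p)\le\kappa\max_kp_k$.

\subsection{Two indices of a technology}

The \emph{rent} of agent $a$ in profession $k$ is the excess of her earnings there over her best alternative:
\[
r_{ak}(p)=\Bigl(p_kQ_{ak}-\max_{j\ne k}p_jQ_{aj}\Bigr)^+ .
\]

\begin{definition}
The \textbf{Smith index} and the \textbf{Ricardo index} of $\T$ are
\begin{align*}
\sigma&=\frac1n\,\sup\Bigl\{\sum_k\bigl(t_k-\varphi_k(t_k)\bigr)\Bigm| t\in[0,1]^\ell,\ |t|\le n\Bigr\},\\
\rho&=\max_{p>0}\ \frac1{Y(p)}\sum_k\max_a r_{ak}(p).
\end{align*}
\end{definition}

The difference $t_k-\varphi_k(t_k)$ is the time lost when good $k$ is made by one agent working part time. The Ricardo index counts only one agent in each profession, so it can be small even when aggregate rents are large.

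Clearly $0\le\sigma\le\min\{1,\ell/n\}$. An agent earns a rent in at most one profession, so $\rho\le\min\{1,\kappa\ell/n\}$. Taking $p=e_1$ shows that $\rho\ge1/n$.

\paragraph{Learning costs.}
Suppose that it takes time $c_k\in[0,1)$ to learn trade $k$, so that $\varphi_k(t)=(t-c_k)^+/(1-c_k)$; compare \citet{Rosen1983} and \citet{Yang2001}. Then $t-\varphi_k(t)\le\min\{t,c_k\}$, with equality for $t\le c_k$. Therefore $\sigma=\min\{1,\frac1n\sum_kc_k\}$. Exclusive curves give $\sigma=\min\{1,\ell/n\}$. If $\varphi_k(t)=t^{1+\alpha}$ with $\alpha>0$ for all $k$, and $\ell\ge3n$, then $t_k=n/\ell$ attains the supremum and $\sigma=1-(n/\ell)^\alpha$.

\paragraph{Skills.}
Identical agents give $\rho=1/n$. More generally, let $Q_{ak}=F_k(s_a)$, where $s_a\in[0,1]^d$ is a vector of skills and each $F_k$ is $L$-Lipschitz for the maximum norm. Cut $[0,1]^d$ into $m^d$ equal cubes and let $\max_kp_k=1$. If two agents in one cube earn positive rents in different professions, these rents sum to at most $2L/m$. It follows that $\rho\le 2L/m+\kappa m^d/n$. For fixed $L$, therefore, $\rho\to0$ whenever $d=o(\log n)$, regardless of $\ell$.

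\paragraph{Talents.}
Let $\ell=n$, with $Q_{ak}=2$ if $a=k$ and $Q_{ak}=1$ otherwise. Equal prices show that $\rho\ge1/2$.

\section{Competitive gaps and the Core}

An \emph{allocation} $(f,g)$ gives each agent a bundle $f(a)\in\R^\ell_+$ and a plan $g(a)\in\PP_a$. It is \emph{feasible} if $\sum_af(a)\le\sum_ag(a)$.

\begin{definition}
Let $0\le\delta\le1$. A non-empty coalition $S$ \textbf{$\delta$-blocks} $(f,g)$ if there are bundles $f'(a)$ and plans $g'(a)\in\PP_a$ with
\[
u_a(f'(a))>u_a(f(a))\ \text{ for all }a\in S,\qquad (1+\delta)\sum_{a\in S}f'(a)\le\sum_{a\in S}g'(a).
\]
The \textbf{$\delta$-Core} consists of the feasible allocations that no coalition $\delta$-blocks. For $\delta=0$ we speak of \textbf{blocking} and of the \textbf{Core}.
\end{definition}

\paragraph{The competitive gap.}
Given a feasible allocation, let
\[
E_a(p)=\inf\{p\cdot x\mid u_a(x)>u_a(f(a))\},\qquad G(p)=\sum_a\bigl(I_a(p)-E_a(p)\bigr)^+ .
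\]
The $a$-th term of $G(p)$ is the income that $a$ could give up, as a price taker, and still do as well as at $f(a)$.

\begin{definition}
The \textbf{competitive gap} of a feasible allocation is $\gap(f,g)=\inf_{p>0}G(p)/Y(p)$. We let $\Gamma(\T)$ be the supremum of the gap over all utility profiles satisfying Axiom \ref{ax}(i) and all their Core allocations.
\end{definition}

The gap lies in $[0,1]$ and is zero at a competitive equilibrium. Monotonicity gives $E_a(p)\le p\cdot f(a)$, so feasibility gives
\begin{equation}\label{eq:feas}
\sum_aE_a(p)\le\sum_ap\cdot f(a)\le\sum_ap\cdot g(a)\le Y(p).
\end{equation}
The two ends of \eqref{eq:feas} differ by at most $G(p)$. Thus $G(p)$ bounds avoidable expenditure, the value of unsold output, and income forgone in production. Budget violations satisfy $\sum_a|p\cdot f(a)-I_a(p)|\le2G(p)$. Conversely, $G(p)$ is at most the sum of budget violations and avoidable expenditure. Up to a constant factor, the gap is therefore the measure of \citet{Anderson1978}, expressed as a share of national income.

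\subsection{A characterisation of Core convergence}

\begin{theorem}[Core Convergence]\label{thm:main}
There are $c,C>0$, depending only on $\kappa$, such that every technology satisfying Axiom \ref{ax}, with any numbers of agents and goods, has
\[
c\,(\sigma+\rho)^8-n^{-2}\ \le\ \Gamma(\T)\ \le\ C\,(\sigma+\rho)^{1/2}.
\]
The lower bound holds even if only concave, piecewise linear utility functions are admitted. In particular, along any sequence of such technologies with $n\to\infty$,
\[
\Gamma(\T)\to0\quad\text{if and only if}\quad\sigma\to0\ \text{ and }\ \rho\to0 .
\]
\end{theorem}

The upper bound is proved in Appendix \ref{app:upper} and the lower bound in Appendix \ref{app:lower}. We do not claim that the exponents are optimal.

Consider agents with Lipschitz skills of dimension $o(\log n)$, as in Section 2. With fixed learning costs, the Core converges for all preferences exactly when $\sum_kc_k=o(n)$. With the curves $t^{1+\alpha}$ and $\ell\ge3n$, it does so exactly when $\alpha\log(\ell/n)\to0$. On the other hand, the economy of talents violates Edgeworth's conjecture even when its learning curves are linear.

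\subsection{Approximate Cores and the size of blocking coalitions}

Production is not convex, so the Core may be empty for particular preferences. The next theorem shows that a small friction in forming coalitions restores existence and preserves convergence, in the spirit of \citet{SS1966}. It also gives a finite counterpart of the theorems of \citet{Schmeidler1972} and \citet{Vind1972}.

\begin{theorem}\label{thm:approx}
Let Axiom \ref{ax} hold and put $\eta=(\sigma+\rho)^{1/2}$. There is a constant $C$, depending only on $\kappa$, such that for all $\delta\in[0,1]$:
\begin{enumerate}
\item[(a)] Every allocation in the $\delta$-Core has gap at most $\delta+C\eta$.
\item[(b)] If $\delta\ge C\eta$, the $\delta$-Core is non-empty.
\item[(c)] Let $0<s<n$ be an integer and $\alpha=\min\{s,n-s\}/n$. Every feasible allocation with gap at least $C\eta/\alpha^2$ is blocked by a coalition of exactly $s$ agents.
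\item[(d)] If $\delta\ge C\eta$ and $0\le x\in\Conv\sum_a\PP_a$, then $(1-\delta)x\in\sum_a\PP_a$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:upper}.

Part (d) is the link to Stigler's dilemma. The set $\Conv\sum_a\PP_a$ contains the output per copy of every replica of the economy. By Theorem \ref{thm:main} and part (d), Core convergence for all preferences implies that the proportional gains from replication vanish. The converse is false: the economy of talents with linear curves gains nothing from replication.

\section{The Structured Core}

We now allow the general IRSpec production sets of \citet{Gilles2018}. Agent $a$ has full specialisation plans $z_a^k=Q_{ak}e_k-y_a^k$, $k\in K$, with outputs $Q_{ak}>0$ and vectors $y^k_a\ge0$ of other goods used as inputs. Writing $\mathcal Q_a$ for the set of these plans, we require
\begin{equation}\label{eq:irspec}
\mathcal Q_a\cup\{0\}\subset\PP_a\subset\Conv\mathcal Q_a-\R^\ell_+ .
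\end{equation}
Income is now $I_a(p)=\max_kp\cdot z^k_a$, and $Y$ and the gap are defined as before.

Following Gilles, a feasible allocation belongs to the \emph{Structured Core} if it is not blocked by any coalition in which every member executes a full specialisation plan and all $\ell$ professions are represented. The Structured Core contains the Core.

Let $R_a(p)=\max_kp_kQ_{ak}$ be the potential sales of agent $a$. If $Y(p)>0$ for all $p>0$, define the \emph{concentration ratio}
\[
H=\max_{p>0}\ \max_{\#B\le\ell}\ \frac1{Y(p)}\sum_{a\in B}R_a(p).
\]

\begin{theorem}\label{thm:general}
Assume Axiom \ref{ax}(i) and \eqref{eq:irspec}, and let $Y(p)>0$ for all $p>0$. Then every Structured Core allocation, and hence every Core allocation, has gap at most $5H$.
\end{theorem}

The proof, in Appendix \ref{app:general}, uses a fixed point argument and the rounding method of \citet{BF1981}.

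Returning to Axiom \ref{ax}, define $\Gamma^S(\T)$ like $\Gamma(\T)$, with the Structured Core in place of the Core.

\begin{corollary}
Along any sequence of technologies satisfying Axiom \ref{ax} with $n\to\infty$, we have $\Gamma^S(\T)\to0$ if and only if $\ell/n\to0$.
\end{corollary}

\begin{proof}
Theorem \ref{thm:general} gives $\Gamma^S(\T)\le5\kappa\ell/n$. Let $\T'$ have the same abilities as $\T$ and exclusive learning curves. Every Core allocation for $\T'$ is a Structured Core allocation for $\T$, with the same gap. By Theorem \ref{thm:main}, $\Gamma^S(\T)\ge\Gamma(\T')\ge c\min\{1,\ell/n\}^8-n^{-2}$.
\end{proof}

The Core and the Structured Core thus behave differently when goods are numerous. If $\ell/n$ stays away from zero, barter can still be competitive for all preferences, but only if coalitions are not confined to complete divisions of labour among full specialists.

\appendix
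\section*{Appendices: Proofs of the main theorems}

\section{From fractional coalitions to actual coalitions}\label{app:round}

Recall that $\eta=(\sigma+\rho)^{1/2}$. Since $\rho\ge1/n$, we have $\eta n\ge\sqrt n\ge1$. Put
\[
w_a(p)=\max\{1,I_a(p)\},\qquad \Pi=[1/\kappa,1]^\ell ,
\]
and regard $I(p)$ and $w(p)$ as vectors in $\R^A$. The symbol $\mathsf E$ denotes expectation.

\subsection{A law of large numbers at all prices}

Let $\mathcal F$ be a set of functions from $A$ to $[-1,1]$. It \emph{$t$-shatters} $B\subset A$ if there are levels $(h_a)_{a\in B}$ such that, for every $B'\subset B$, some $v\in\mathcal F$ has $v_a\ge h_a+t$ on $B'$ and $v_a\le h_a$ on $B\setminus B'$. Let $\mathrm{vc}(\mathcal F,t)$ be the largest size of such a set, and let $\mathcal N$ denote covering numbers. We use two published results.

\begin{itemize}
\item \citet[Theorem 1]{MV2003}: There are absolute constants $C_0,c_0>0$ such that, for every probability measure $\mu$ on $A$ and $0<t<1$,
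\[
\log\mathcal N(\mathcal F,L_2(\mu),t)\le C_0\,\mathrm{vc}(\mathcal F,c_0t)\log(2/t).
\]
\item Dudley's inequality \citep[Section 8.1]{V2018}: Let $F\subset\R^n$ be bounded, let $v^0\in F$, and let $\epsilon$ be a vector of independent uniform signs. Then $\Ex\sup_{v\in F}|\epsilon\cdot(v-v^0)|$ is at most an absolute constant times $\int_0^\infty\sqrt{\log\mathcal N(F,\|\cdot\|_2,s)}\,ds$.
\end{itemize}

\begin{lemma}\label{lem:lln}
Let $V_b$, $b\in A$, be independent random vectors in $\R^A$ with finitely many values and $|V_b|\le M$. For $v=I$ and for $v=w$,
\[
\Ex\max_{p\in[0,1]^\ell}\Bigl|v(p)\cdot\sum_b(V_b-\Ex V_b)\Bigr|\le CM\eta n .
\]
\end{lemma}

\begin{proof}
Let $\mathcal F=\{I(p)/\kappa\mid p\in[0,1]^\ell\}$. We first show that
\begin{equation}\label{eq:vc}
\mathrm{vc}(\mathcal F,t)\le\rho n/t .
\end{equation}
Let $B\neq\varnothing$ be $t$-shattered with levels $h$. The choice $B'=\varnothing$ shows that $h\ge0$. The choice $B'=\{a\}$ yields a good $k(a)$ and a price $\pi_a\in[0,1]$ with
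\[
\pi_aQ_{a,k(a)}\ge\kappa(h_a+t),\qquad \pi_aQ_{b,k(a)}\le\kappa h_b\quad\text{for }b\in B\setminus\{a\}.
\]
The goods $k(a)$ are distinct, since $k(a)=k(b)$ with $a\ne b$ would give both $\pi_a>\pi_b$ and $\pi_b>\pi_a$. Set $p_{k(a)}=\pi_a$ for $a\in B$ and set all other prices to zero. Then $r_{a,k(a)}(p)\ge\kappa t$ for each $a\in B$. Hence $\kappa t\,\#B\le\rho Y(p)\le\kappa\rho n$, which is \eqref{eq:vc}.

By symmetrisation, the expectation in the lemma is at most $2\,\Ex\max_p|\sum_b\epsilon_b\,v(p)\cdot V_b|$. Condition on the $V_b$, and choose a probability measure $\mu$ on $A$ with $\mu_a\ge\sum_b|V_{ba}|/(Mn)$. By the Cauchy-Schwarz inequality, for all $z\in\R^A$,
\[
\sum_b(z\cdot V_b)^2\le M\sum_b\sum_a|V_{ba}|z_a^2\le M^2n\,\|z\|^2_{L_2(\mu)} .
\]
Also $|w_a(p)-w_a(p')|\le|I_a(p)-I_a(p')|$. For either choice of $v$, the set $F=\{(v(p)\cdot V_b)_b\mid p\in[0,1]^\ell\}$ therefore satisfies
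\[
\mathcal N(F,\|\cdot\|_2,\kappa M\sqrt n\,t)\le\mathcal N(\mathcal F,L_2(\mu),t),
\]
and the right side is $1$ for $t\ge1$. Each point of $F$ has Euclidean norm at most $\kappa M\sqrt n$. By \eqref{eq:vc} and the two results quoted above, the conditional expectation is at most
\[
CM\sqrt n\,\Bigl(1+\int_0^1\sqrt{\rho n\,t^{-1}\log(2/t)}\,dt\Bigr)\le CM\eta n. \qedhere
\]
\end{proof}

\subsection{Spare time}

For $\lambda\in[0,1]^A$, a \emph{$\lambda$-schedule} is an array $t_{ak}\ge0$ with $\sum_kt_{ak}\le\lambda_a$ for all $a$. Its \emph{linear output} is $y_k(t)=\sum_aQ_{ak}t_{ak}$, and its \emph{idle time} is $\iota(t)=\sum_a(\lambda_a-\sum_kt_{ak})$. For $x\in\R^\ell_+$ define
\[
\Lambda(\lambda,x)=\min_{p\in\Pi}\bigl(\lambda\cdot w(p)-p\cdot x\bigr).
\]
Raising a price to $1/\kappa$ does not change $w(p)$, so the minimum may equally be taken over $[0,1]^\ell$. Taking $p=0$ gives $\Lambda(\lambda,x)\le|\lambda|\le n$.

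\begin{lemma}\label{lem:dual}
Let $\lambda\in[0,1]^A$ and $x\in\R^\ell_+$.
\begin{enumerate}
\item[(i)] Some $\lambda$-schedule has $y(t)\le x$ and $|x-y(t)|=\max_{p\in[0,1]^\ell}(p\cdot x-\lambda\cdot I(p))$.
\item[(ii)] If $\Lambda(\lambda,x)\ge0$, some $\lambda$-schedule has $y(t)=x$ and $\iota(t)\ge\Lambda(\lambda,x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\lambda\cdot I(p)=\max_tp\cdot y(t)$. By the minimax theorem, the maximum in (i) equals $\min_t|(x-y(t))^+|$. Take a minimiser and cut back any output in excess of $x$.

Similarly, $\lambda\cdot w(p)=\max_t(p\cdot y(t)+\iota(t))$, so some schedule has $\iota(t)-|(x-y(t))^+|=\Lambda(\lambda,x)$. All abilities are at least one, so the shortage can be made up with at most $|(x-y(t))^+|$ units of idle time. Cutting back any excess gives (ii).
\end{proof}

A \emph{lottery profile with bound $M\ge1$} is a family of independent random pairs $(\chi_a,X_a)\in\{0,1\}\times\R^\ell_+$, each with finitely many values, such that $|X_a|\le M\chi_a$. Here $\chi_a$ indicates whether $a$ joins a coalition and $X_a$ is her claim on its output. Write $X=\sum_aX_a$. The \emph{value} of the profile is $\Lambda(\Ex\chi,\Ex X)$.

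\begin{lemma}\label{lem:round}
If a lottery profile with bound $M$ has value $\Lambda_0\ge0$, then
\[
\Ex\bigl(\Lambda_0-\Lambda(\chi,X)\bigr)^+\le CM\eta n.
\]
\end{lemma}

\begin{proof}
Put $\lambda=\Ex\chi$ and $\bar x=\Ex X$, and take the schedule $t$ of Lemma \ref{lem:dual}(ii). For a bundle $x\ge0$ whose support lies in that of $\bar x$, define its labour content $\Theta x\in\R^A_+$ by
\[
(\Theta x)_a=\sum_{k:\,\bar x_k>0}t_{ak}\,x_k/\bar x_k .
\]
From $\bar x_k=\sum_aQ_{ak}t_{ak}$ we get $|\Theta x|\le|x|$ and $p\cdot x\le w(p)\cdot\Theta x$ for all $p\ge0$. The vector $\lambda-\Theta\bar x$ is non-negative, and its coordinates sum to $\iota(t)\ge\Lambda_0$.

Let $V_b=\chi_be_b-\Theta X_b$, so that $|V_b|\le2M$. Since $w_a(p)\ge1$, for every $p\in\Pi$,
\[
\chi\cdot w(p)-p\cdot X\ \ge\ w(p)\cdot(\chi-\Theta X)\ \ge\ \Lambda_0+w(p)\cdot\sum_b(V_b-\Ex V_b).
\]
Now apply Lemma \ref{lem:lln}.
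\end{proof}

\subsection{Scheduling under increasing returns}

\begin{lemma}\label{lem:reserve}
Let $z\in\R^\ell_+$. Every coalition with at least $2(|z|+\sigma n)+1$ members can produce $z$.
\end{lemma}

\begin{proof}
If there is such a coalition, then $|z|+\sigma n<n$. Write $z_k=m_k+\theta_k$ with $m_k$ an integer and $0\le\theta_k<1$. Let $\tau_k$ be the least $t$ with $\varphi_k(t)\ge\theta_k$. For $0\le\beta<1$ we have $\varphi_k(\beta\tau_k)\le\theta_k$. By the definition of $\sigma$,
\[
\beta|\tau|\le n\quad\text{implies}\quad\beta|\tau|\le|\theta|+\sigma n .
\]
If $|\tau|>n$, the choice $\beta=n/|\tau|$ gives a contradiction. So $|\tau|\le n$, and letting $\beta\to1$ gives $|\tau|\le|\theta|+\sigma n$.

For each good $k$ create $m_k$ jobs of length one and one job of length $\tau_k$. These jobs produce at least $z$, whoever performs them, and their total length is at most $|z|+\sigma n$. Hand them out in sequence, passing to a new agent whenever the next job does not fit. Any two consecutive agents then work for more than one unit of time together. So at most $2(|z|+\sigma n)+1$ agents are used.
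\end{proof}

\begin{lemma}\label{lem:schedule}
There is $C_1$, depending only on $\kappa$, such that $\Lambda(1_S,x)\ge C_1\eta n$ implies $S\ne\varnothing$ and $x\in\sum_{a\in S}\PP_a$.
\end{lemma}

\begin{proof}
Take $C_1>1$. Since $\Lambda(1_S,x)\le\#S\le n$, the hypothesis gives $S\ne\varnothing$ and $\eta<1$. Let $K_1$ be the set of goods for which $t-\varphi_k(t)>\eta$ for some $t$, and let $K_2=K\setminus K_1$. Any $m\le n$ goods in $K_1$ give $m\eta\le\sigma n\le\eta^2n$. Hence $\#K_1\le\eta n$.

\emph{Forming three groups.} Take the schedule of Lemma \ref{lem:dual}(ii). For $a\in S$, let $s^0_a$ be her idle time, and let $s_a^i$ be her time on $K_i$ for $i=1,2$. Independently for each $a\in S$, place $a$ in group $S_i$ with probability $s_a^i$. Then $\Ex\#S_0\ge C_1\eta n$.

Let $x^i$ be the part of $x$ on $K_i$, and put $d_i=\max_{p\in[0,1]^\ell}(p\cdot x^i-1_{S_i}\cdot I(p))$. Since $p\cdot x^i\le s^i\cdot I(p)$, Lemma \ref{lem:lln} with $V_a=1_{S_i}(a)e_a$ gives $\Ex d_i\le C\eta n$. Fix an outcome with
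\begin{equation}\label{eq:groups}
\#S_0-2(d_1+d_2)\ge(C_1-C)\eta n ,
\end{equation}
where $C$ does not depend on $C_1$.

By Lemma \ref{lem:dual}(i), group $S_i$ has a linear output $y^i\le x^i$ with $|x^i-y^i|=d_i$. Choose a vertex of the polytope of non-negative solutions to
\[
t_{a0}+\sum_{k\in K_i}t_{ak}=1\quad(a\in S_i),\qquad\sum_{a\in S_i}Q_{ak}t_{ak}=y^i_k\quad(k\in K_i).
\]
At a vertex, the columns of the positive variables are linearly independent. We run these two schedules with the true learning curves and bound the output that is lost.

\emph{Group $S_1$.} At most $\#S_1+\#K_1$ variables are positive, and every agent has at least one. So all but $\#K_1$ agents are either idle or fully specialised. The loss is at most $\kappa\,\#K_1\le\kappa\eta n$.

\emph{Group $S_2$.} For $k\in K_2$, the column of $t_{ak}$ is non-zero only in rows $a$ and $k$. By independence, any $m$ positive variables of this kind involve at least $m$ rows. By Hall's theorem, each of them can be charged to its agent or to its good so that no agent and no good is charged twice. The variables charged to agents lose at most $\kappa\eta n$, by the definition of $K_2$. Those charged to goods have total time at most $n$, so they lose at most $\kappa\sigma n\le\kappa\eta n$.

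\emph{Group $S_0$.} What remains to be produced is a bundle $z\ge0$ with $|z|\le d_1+d_2+3\kappa\eta n$. For $C_1$ large enough, \eqref{eq:groups} gives $\#S_0\ge2(|z|+\sigma n)+1$, and Lemma \ref{lem:reserve} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:approx}}\label{app:upper}

The upper bound in Theorem \ref{thm:main} is part (a) with $\delta=0$.

The expression $\Ex\chi\cdot w(p)-p\cdot\Ex X$ is affine in the agents' lotteries. It is convex and continuous in $p$ on the compact convex set $\Pi$. By the minimax theorem of \citet{Fan1953}, the minimum over $\Pi$ may therefore be interchanged with the supremum over any convex set of lottery profiles. Note also that $n/\kappa\le Y(p)\le\kappa n$ on $\Pi$.

\subsection*{Part (a)}

Let $(f,g)$ be in the $\delta$-Core, with gap $\varepsilon>\delta$. Let agent $a$ randomise over $(0,0)$ and the pairs $(1,(1+\delta)x)$ with $u_a(x)>u_a(f(a))$ and $|x|\le\kappa^2$. At $p\in\Pi$, every bundle with $p\cdot x\le w_a(p)$ has $|x|\le\kappa^2$. Hence the supremum over lottery profiles at $p$ equals
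\[
\sum_a\bigl(w_a(p)-(1+\delta)E_a(p)\bigr)^+\ \ge\ G(p)-\delta\sum_aE_a(p)\ \ge\ (\varepsilon-\delta)\,n/\kappa,
\]
where we used \eqref{eq:feas}. So some profile with bound $2\kappa^2$ has value at least $(\varepsilon-\delta)n/(2\kappa)$. By Lemma \ref{lem:round}, one of its outcomes has
\[
\Lambda(\chi,X)\ge(\varepsilon-\delta)n/(2\kappa)-C\eta n .
\]
If this were at least $C_1\eta n$, the coalition $\{a\mid\chi_a=1\}$ would $\delta$-block by Lemma \ref{lem:schedule}. Therefore $\varepsilon-\delta\le C\eta$.

\subsection*{Part (b)}

We finance the rounding by a wedge between consumer and producer prices, a device also used by \citet{MW2022}. For $p\in\Pi$, let $\xi_a(p)$ be the set of maximisers of $u_a$ subject to $(1+\delta)p\cdot x\le w_a(p)$. This correspondence is upper hemicontinuous with non-empty compact values, and its bundles satisfy $|x|\le\kappa^2$. By Kakutani's theorem, the correspondence
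\[
(p,\bar x)\ \mapsto\ \operatorname*{arg\,min}_{p'\in\Pi}\bigl(1_A\cdot w(p')-p'\cdot\bar x\bigr)\ \times\ \sum_a\Conv\xi_a(p)
\]
has a fixed point $(p,\bar x)$ in $\Pi\times\{x\ge0\mid|x|\le\kappa^2n\}$. There,
\[
\Lambda(1_A,\bar x)=\sum_aw_a(p)-p\cdot\bar x\ge\frac{\delta}{1+\delta}\sum_aw_a(p)\ge\frac{\delta n}2 .
\]
Write $\bar x=\Ex X$ for a lottery profile with $\chi_a=1$ and $X_a\in\xi_a(p)$. If $\delta\ge C\eta$ with $C$ large, Lemmas \ref{lem:round} and \ref{lem:schedule} give a feasible allocation with $f(a)\in\xi_a(p)$ for all $a$. Every bundle $x$ preferred to $f(a)$ has $(1+\delta)p\cdot x>w_a(p)\ge\max p\cdot\PP_a$. So no coalition $\delta$-blocks.

\subsection*{Part (c)}

Let the gap be $\varepsilon\ge C_2\eta/\alpha^2$, with $C_2\ge4$ to be chosen. Since $\varepsilon\le1$, we have $\alpha n\ge4\sqrt n$. Hence $s'=s+\lceil\sqrt n\,\rceil$ satisfies $\min\{s',n-s'\}\ge\alpha n/2$.

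Fix $p\in\Pi$ and put $d_a=w_a(p)-E_a(p)$. The sum of the $j$ largest $d_a$ is a concave function of $j$. It vanishes at $j=0$, is non-negative at $j=n$ by \eqref{eq:feas}, and has maximum at least $G(p)\ge\varepsilon n/\kappa$. So a set $B$ of $s'$ agents with the largest $d_a$ satisfies
\[
\sum_{a\in B}d_a\ge\alpha\varepsilon n/(2\kappa).
\]
For $a\in B$, the number $d_a$ is at least the average of $d$ over $A\setminus B$, which is at least $-2\kappa/\alpha$ by \eqref{eq:feas}. Thus $E_a(p)\le3\kappa/\alpha$, and the infimum defining $E_a(p)$ is approached by bundles with $|x|\le M=4\kappa^2/\alpha$.

Consider the convex set of lottery profiles with bound $M$ in which $\Ex\sum_a\chi_a=s'$ and each agent who joins receives a bundle preferred to $f(a)$. By the minimax theorem, one of them has value at least $\alpha\varepsilon n/(4\kappa)$. Let $S=\{a\mid\chi_a=1\}$. By Chebyshev's inequality, $|\#S-s'|\le\sqrt n$ with probability at least $3/4$. By Lemma \ref{lem:round} and Markov's inequality, with probability at least $1/2$,
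\[
\Lambda(1_S,X)\ge\alpha\varepsilon n/(4\kappa)-C\eta n/\alpha .
\]
Fix an outcome with both properties. Remove at most $3\sqrt n$ members, together with their bundles, so that exactly $s$ remain. Each removal lowers $\Lambda$ by at most $\kappa$. For $C_2$ large, $\Lambda$ is still at least $C_1\eta n$, and the remaining coalition blocks by Lemma \ref{lem:schedule}.

\subsection*{Part (d)}

We have $p\cdot x\le Y(p)\le1_A\cdot w(p)$ for all $p\in\Pi$. Hence $\Lambda(1_A,(1-\delta)x)\ge\delta n$, and Lemma \ref{lem:schedule} applies. \qed

\section{Proof of the lower bound in Theorem \ref{thm:main}}\label{app:lower}

We give two constructions. Each has a non-empty set $N$ of \emph{money goods} with weights $q_k>0$, and every agent's utility from a bundle $x$ of money goods is $q\cdot x_N=\sum_{k\in N}q_kx_k$. Write
\[
\omega_a=\max_{k\in N}q_kQ_{ak},\qquad m(p)=\min_{k\in N}p_k/q_k,\qquad\bar u_a=u_a(f(a)).
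\]
Then $I_a(p)\ge m(p)\omega_a$. By monotonicity, $E_a(p)$ is at most the cost of any bundle with utility $\bar u_a$. In particular $E_a(p)\le m(p)\bar u_a$.

In both constructions $\sum_a\bar u_a\le\kappa n$, so $Y(p)\le G(p)+\kappa n\,m(p)$. For $0<\theta\le1$ it follows that
\begin{equation}\label{eq:lower}
G(p)\ge\theta n\,m(p)\ \text{ for all }p>0\qquad\text{implies}\qquad\gap(f,g)\ge\theta/(2\kappa).
\end{equation}

\subsection{Rents}

\begin{lemma}\label{lem:rent}
If $\rho^2n\ge36\kappa^2$, then $\Gamma(\T)\ge c\rho^4$.
\end{lemma}

\begin{proof}
\emph{Selecting separate markets.} Perturb a price vector that attains $\rho$ to obtain $q\gg0$ with $\max_kq_k=1$, such that no agent is indifferent between two professions and the numbers $r_k=\max_ar_{ak}(q)$ sum to at least $3\rho n/4$. Each $r_k$ is at most $\kappa$, and at most $n$ of them are positive.

Form a multigraph on $K$ with one edge for each agent, joining her first and second choices at $q$. Put $D=8\kappa/\rho$. Goods with $r_k<\rho/4$ contribute at most $\rho n/4$ to $\sum_kr_k$. So do the goods of degree above $D$, since there are at most $2n/D$ of them. Hence at least $\rho n/(4\kappa)$ goods have $r_k\ge\rho/4$ and degree at most $D$. Among these, choose greedily an independent set $J$ with
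\[
\#J=\Bigl\lfloor\frac{\rho n}{4\kappa(D+1)}\Bigr\rfloor\ge\frac{\rho^2n}{72\kappa^2}.
\]
Let $N=K\setminus J$. An agent whose first choice is in $J$ has her second choice in $N$.

For $k\in J$, let $o_{ak}=\omega_a/Q_{ak}$ be agent $a$'s opportunity cost of one unit of $k$. Then $o_{ak}<q_k$ exactly when $k$ is her first choice. At most $D$ agents have this property, and one of them has $o_{ak}\le q_k-\rho/(4\kappa)$. Arrange their costs and $q_k$ in increasing order. Two consecutive terms differ by at least
\[
\Delta=\frac{\rho}{4\kappa D}=\frac{\rho^2}{32\kappa^2}.
\]
Let $v_k$ be the larger of these two terms, so that $\Delta<v_k\le q_k\le1$. The sets $A_k=\{a\mid o_{ak}\le v_k-\Delta\}$ are non-empty and pairwise disjoint, and $o_{ak}\ge v_k$ for $a\notin A_k$.

For each $k\in J$ pick a seller $a_k\in A_k$. Since $(D+1)\#J\le n$, we can also pick distinct buyers $b_k$ whose first choices lie in $N$. They belong to none of the sets $A_j$, and $\omega_{b_k}\ge1$.

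\emph{Preferences and allocation.} For $a\in A_k$, put $h_a=Q_{ak}$ if $a\ne a_k$, and $h_a=Q_{ak}-\frac14$ if $a=a_k$. Define
\[
u_a(x)=\begin{cases}q\cdot x_N+v_k\min\{x_k,h_a\}&\text{if }a\in A_k,\\ q\cdot x_N+v_kx_k&\text{if }a=b_k,\\ q\cdot x_N&\text{otherwise.}\end{cases}
\]
Members of $A_k$ specialise in good $k$. All other agents specialise in their best money good. Everybody consumes her own output, except that $b_k$ buys a quarter unit of $k$ from $a_k$ and pays with money goods of utility $(v_k-\Delta)/4$. Thus $\bar u_a=v_kQ_{ak}$ on $A_k$ and $\bar u_a=\omega_a$ elsewhere, apart from a transfer of $\Delta/4$ from each $a_k$ to $b_k$.

\emph{The allocation is in the Core.} Given a coalition $S$, set $\pi=q$ on $N$. For $k\in J$, set $\pi_k=v_k$ if $b_k\in S$, and $\pi_k=v_k-\Delta$ otherwise. Then $I_a(\pi)=\pi_kQ_{ak}$ on $A_k$, and $I_a(\pi)=\omega_a$ elsewhere. For $a\in S$ and any bundle $x$, we claim that
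\[
u_a(x)-\bar u_a\le\pi\cdot x-I_a(\pi)+\gamma_a ,
\]
where $\gamma_{a_k}=\Delta/4$ and $\gamma_{b_k}=-\Delta/4$ for each $k$ with $b_k\in S$, and $\gamma_a=0$ for all other agents. If $a\in A_k$ and $b_k\notin S$, this follows from $u_a(x)\le\pi\cdot x+\Delta h_a$ and $\bar u_a=I_a(\pi)+\Delta h_a$. In all other cases $u_a(x)\le\pi\cdot x$ and $\bar u_a=I_a(\pi)-\gamma_a$.

Now $\sum_{a\in S}\gamma_a\le0$. Summing the claimed inequality shows that $S$ cannot raise its total utility by its own production. So $S$ does not block.

\emph{The gap.} Fix $p>0$ and $k\in J$, and write $m=m(p)$. Suppose that $p_k\le m(v_k-\Delta/2)$. Buying only good $k$, the buyer reaches her utility level at a cost of at most
\[
m(1-\Delta/2)(\omega_{b_k}+\Delta/4)\le m\,\omega_{b_k}-m\Delta/4 .
\]
So she contributes at least $m\Delta/4$ to $G(p)$. Suppose instead that $p_k>m(v_k-\Delta/2)$. The seller can earn $p_kQ_{a_kk}$, and she reaches her utility level at cost $p_k(Q_{a_kk}-\frac14)+m(v_k-\Delta)/4$. So she contributes at least $m\Delta/8$.

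Hence $G(p)\ge m\Delta\,\#J/8\ge c\rho^4n\,m$, and \eqref{eq:lower} applies.
\end{proof}

\subsection{Small markets}

\begin{lemma}\label{lem:scale}
If $\rho\le\sigma^2/(128\kappa)$, then $\Gamma(\T)\ge c\sigma^2$.
\end{lemma}

\begin{proof}
Put $\beta=\sigma/4\in(0,\frac14]$, so that $\rho\le\beta^2/(8\kappa)$. Choose $t\in[0,1]^\ell$ with $|t|\le n$ and $\sum_k(t_k-\varphi_k(t_k))\ge2\beta n$. Let $L$ be the set of goods with $t_k>0$ and $\varphi_k(t_k)\le(1-\beta)t_k$. The other goods contribute at most $\beta n$ to the sum, so $\sum_{k\in L}t_k\ge\beta n$.

\emph{Reference prices.} Let the $1_A$-schedule $\tau$ maximise $\sum_{k\in L}t_k\log y_k(\tau)$, and write $y=y(\tau)$. Let $q_k$ be proportional to $t_k/y_k$ on $L$ and zero elsewhere, with $\max_kq_k=1$. By the first-order condition, $\tau$ maximises the value of linear output at prices $q$. Thus $q\cdot y=Y(q)\ge n$, and $\tau_{ak}>0$ implies $q_kQ_{ak}=I_a(q)\ge1$. It follows that, for $k\in L$,
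\[
q_k\ge1/\kappa,\qquad y_k\ge q_ky_k=t_k\,Y(q)\Big/\sum_{j\in L}t_j\ \ge\ t_k .
\]
Moreover, for all $p\ge0$ and $m\ge0$,
\begin{equation}\label{eq:supply}
\sum_a\bigl(I_a(p)-mI_a(q)\bigr)^+\ge\sum_a\sum_k\tau_{ak}Q_{ak}(p_k-mq_k)^+=\sum_ky_k(p_k-mq_k)^+ .
\end{equation}

\emph{Selecting money goods.} Include each good of $L$ in a random set $N_0$, independently with probability $1/2$. Call $k\in L$ \emph{exposed} if some agent has
\[
q_kQ_{ak}>\max_{j\in N_0\setminus\{k\}}q_jQ_{aj}+\beta/2,
\]
where an empty maximum is zero. Apply the definition of $\rho$ to the prices $q$ restricted to $N_0$. It shows that $N_0$ contains at most $2\kappa\rho n/\beta\le\beta n/4$ exposed goods. Whether $k$ is exposed is independent of whether $k\in N_0$. So the expected number of exposed goods in $L\setminus N_0$ is also at most $\beta n/4$.

Let $J$ be the set of goods in $L\setminus N_0$ that are not exposed. Then $\Ex\sum_{k\in J}t_k\ge\beta n/2-\beta n/4$. Fix an outcome with $\sum_{k\in J}t_k\ge\beta n/4$, and put $N=L\setminus J\supset N_0$. No good in $J$ is exposed, so
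\[
I_a(q)\ \ge\ \omega_a\ \ge\ I_a(q)-\beta/2\ \ge\ (1-\beta/2)I_a(q)\ \ge\ 7/8 .
\]
In particular $N\ne\varnothing$.

\emph{Preferences and allocation.} For $k\in J$, put $v_k=(1+\beta/2)q_k$ and $h_k=t_k/2$. Give all agents the utility function
\[
u(x)=q\cdot x_N+\sum_{k\in J}v_k\min\{x_k,h_k/n\}.
\]
Each agent specialises in her best money good and consumes her output, so $\bar u_a=\omega_a$.

\emph{The allocation is in the Core.} For $k\in J$, every agent $a$ and every $s\in[0,1]$,
\[
\min\{h_k,Q_{ak}\varphi_k(s)\}\le(1-\beta)Q_{ak}s .
\]
For $s\le t_k$ this follows from convexity, and for $s>t_k$ from $h_k\le(1-\beta)t_k$. Also
\[
(1-\beta)v_kQ_{ak}\le(1-\beta/2)I_a(q)\le\omega_a.
\]
If the members of a coalition $S$ work for times $s_{ak}$, their total utility is therefore at most
\[
\sum_{a\in S}\Bigl(\sum_{k\in N}q_kQ_{ak}s_{ak}+\sum_{k\in J}v_k\min\{h_k,Q_{ak}\varphi_k(s_{ak})\}\Bigr)\le\sum_{a\in S}\omega_a .
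\]
So $S$ does not block.

\emph{The gap.} Fix $p>0$ and write $m=m(p)$. An agent can buy $h_k/n$ units of each $k\in J$ with $p_k<mv_k$. This yields utility at most $9/16<\omega_a$, and she can make up the rest with the cheapest money good. Hence
\[
E_a(p)\le m\,\omega_a-\frac1n\sum_{k\in J}h_k(mv_k-p_k)^+ .
\]
Furthermore, $I_a(p)-m\omega_a\ge(I_a(p)-mI_a(q))^+$. Using \eqref{eq:supply} and $y_k\ge h_k$, we obtain
\[
G(p)\ge\sum_{k\in J}h_k\bigl[(p_k-mq_k)^++(mv_k-p_k)^+\bigr]\ge m\sum_{k\in J}h_k(v_k-q_k)\ge\frac{\beta^2}{16\kappa}\,n\,m .
\]
Now apply \eqref{eq:lower}.
\end{proof}

\subsection{Conclusion of the proof}

If $\rho\le\sigma^2/(128\kappa)$, then $\sigma+\rho\le2\sigma\le2$, and Lemma \ref{lem:scale} gives $\Gamma(\T)\ge c(\sigma+\rho)^8$.

Otherwise $(\sigma+\rho)^8\le C\rho^4$. If $\rho^2n\ge36\kappa^2$, Lemma \ref{lem:rent} gives the same conclusion. If $\rho^2n<36\kappa^2$, then $(\sigma+\rho)^8\le Cn^{-2}$, and the asserted lower bound is non-positive for $c$ small enough. All utility functions used above are concave and piecewise linear. \qed

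\section{Proof of Theorem \ref{thm:general}}\label{app:general}

The first step is the rounding argument of \citet{BF1981}, in the form that we need.

\begin{lemma}\label{lem:bf}
For each $a\in A$, let $\sum_i\lambda_{ai}v^{ai}$ be a convex combination of finitely many vectors in $\R^\ell$ with $|v^{ai}|\le t$, where $t>0$. Then there are indices $i(a)$ such that $\sum_av^{a,i(a)}$ differs from $\sum_{a,i}\lambda_{ai}v^{ai}$ by at most $2t$ in each coordinate.
\end{lemma}

\begin{proof}
Call a weight \emph{floating} if it lies in $(0,1)$, and suppose that $F>0$ weights are floating. Call coordinate $k$ \emph{active} if $\sum|v_k^{ai}|>2t$, where the sum runs over the floating weights. Fewer than $F/2$ coordinates are active, and at most $F/2$ agents have a floating weight. So the floating weights can be moved in a non-zero direction that preserves each agent's total weight and each active coordinate of the weighted sum. Move until one of them reaches $0$ or $1$, and repeat. A coordinate that becomes inactive stays inactive, and from then on it changes by at most $2t$ in total.
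\end{proof}

Suppose that a feasible allocation has gap $\varepsilon>5H'$, where $H'>H$. Then $H<1$, so $n>\ell$. Put $t(p)=2H'Y(p)/\ell$.

\emph{A coalition for each price.} Fix $p$ in the unit simplex, and set aside $\ell$ agents with the largest $R_a(p)$. They contribute at most $HY(p)$ to $G(p)$. The others have $R_a(p)\le HY(p)/\ell$, and together they contribute more than $4H'Y(p)=2\ell\,t(p)$.

Each remaining agent with $I_a(p)>E_a(p)$ \emph{participates}. She takes a full specialisation plan $z_a$ of value $I_a(p)$ and a bundle $x_a$, preferred to $f(a)$, whose cost is below $I_a(p)$ and close to $E_a(p)$. Put $\zeta_a=z_a-x_a$ for participants and $\zeta_a=0$ for all others. A participant's inputs and consumption together cost less than her sales. If the costs of the $x_a$ are close enough to the $E_a(p)$, we therefore have
\begin{equation}\label{eq:local}
\sum_ap\cdot\zeta_a>2\ell\,t(p),\qquad\sum_kp_k|\zeta_{ak}|<t(p)\quad\text{for all }a .
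\end{equation}
For fixed $\zeta$, these inequalities hold on a relatively open set of prices.

\emph{Balancing the markets.} Cover the simplex by finitely many of these open sets, belonging to $\zeta^1,\dots,\zeta^m$. Let $(\psi_i)$ be a continuous partition of unity subordinate to this cover, and put
\[
s(p)=\sum_i\psi_i(p)\sum_a\zeta^i_a.
\]
Then $p\cdot s(p)>2\ell\,t(p)>0$ everywhere. The sets $F_k=\{p\mid p_ks_k(p)\ge p\cdot s(p)/\ell\}$ are closed, and every $p$ lies in some $F_k$ with $p_k>0$. By the Knaster-Kuratowski-Mazurkiewicz lemma, they have a common point $p$. At this point $p_ks_k(p)>2t(p)$ for every $k$.

\emph{Rounding.} Apply Lemma \ref{lem:bf} with $\lambda_{ai}=\psi_i(p)$ and $v^{ai}=(p_k\zeta^i_{ak})_k$, using only the indices with $\psi_i(p)>0$. By \eqref{eq:local}, these vectors satisfy $|v^{ai}|\le t(p)$. We obtain indices with $\sum_a\zeta_a^{i(a)}\gg0$.

Let $S$ consist of the agents $a$ who participate in $\zeta^{i(a)}$. Each member of $S$ executes a full specialisation plan and receives a preferred bundle, and the coalition has a positive surplus of every good. In particular, all $\ell$ professions are represented. So the allocation is not in the Structured Core. \qed

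\end{document}
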